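# The Exact Sample Cost of Extrinsic Equivariance for Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Known approximation bounds for equivariant models measure the damage done by incorrect equivariance. They vanish when the symmetry is only correct or extrinsic. We determine the error that remains in this case when the model must be learned from data. Let a compact group $G\subseteq \mathrm O(n)$ act on two convex classes without ever mapping a point of one class to the other. An unconstrained learner has expected error at most $n/m$ after $m$ examples. For every finite $G$ and $n\ge2$, the minimax error of learners with invariant output lies between $n|G|/(m+2n|G|)$ and $n|G|/m$. Invariance therefore costs a factor of exactly $|G|$ asymptotically, whatever the architecture or training algorithm. For every infinite $G$ that is not transitive on the sphere, the minimax error is $1/2$ at all sample sizes. Under purely extrinsic equivariance, a finite group has no asymptotic cost if and only if it is generated by reflections, while two faithful input channels force the full cost. Costs of order $|G|$ also occur with constant margins and with truncated Gaussian classes.

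## 1 Introduction

Building a symmetry into a neural network [1] is usually meant to save data. When the task has the same symmetry, a finite group $G$ can be worth $|G|$ times as many examples [2, 3]. Many datasets, however, are aligned: digits are upright, and the points of a shape are listed in a conventional order. The group then moves inputs out of the data distribution. This is called *extrinsic* equivariance, in contrast with *correct* equivariance, where the transformed input is in distribution with the expected label, and *incorrect* equivariance, where it is in distribution with another label [4].

Wang et al. [5] make these notions pointwise and compute the least error of an arbitrarily expressive equivariant model. Their bound is zero when there is no incorrect equivariance. They show that extrinsic equivariance can still hurt, using four points that an invariant *linear* model cannot fit, and they leave a theory of this harm open. A nonlinear model fits those four points. How much harm survives the best possible choice of model and algorithm?

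We answer this question for binary classification with convex classes, where the task without the symmetry is ordinary linear classification. The paper has three contributions.

First, we find the minimax error of invariant learning for every compact orthogonal group (Theorem 4.1). The bounds agree within a factor of two for every sample size, and their ratio tends to one. In dimension at least two, a finite group multiplies the error by $|G|$. An infinite group makes learning impossible unless its orbits are spheres.

Second, we study tasks where all nontrivial transformations are extrinsic (Theorem 5.1). Among finite groups, exactly the reflection groups are harmless. Permutation invariance is asymptotically free for $N$ points on a line and costs a factor of $N!$ for $N$ points in the plane.

Third, we show that the cost requires neither nearly touching classes nor irregular densities (Theorems 6.1 and 6.3). At a fixed margin, invariance can raise the sample complexity from a constant to an exponential in the dimension.

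## 2 Related Work

**Symmetry Mismatch.** The three types of equivariance come from [4], and their pointwise versions and approximation bounds from [5]. Berman et al. [6] extend those bounds to calibration. Lawrence et al. [7] prove that augmentation can increase the risk of ridge regression on asymmetric data. These results concern either the best model for a known distribution or particular estimators. Our lower bounds apply to every learner with invariant output.

**Learning under Transformations.** The closest work is by Shao, Montasser and Blum [8]. They characterize the sample complexity of learners that see only augmented data, and show that it can exceed that of ordinary learning by an arbitrary amount. Our learners see the original data, and only their output is constrained. We also evaluate the cost, including its constant, for each group action. Montasser, Shao and Abbe [9] compete with the best member of a fixed class on transformed data and prove a lower bound for proper learners. Benefits of invariance are proved in [2, 3, 10], and low-cost conversions to permutation-invariant models in [11]. Those results assume a target that is simple and invariant on the whole space. Our target is simple only on the data.

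**Techniques.** The upper bound uses the one-inclusion predictor [12], whose leading constant is known to be optimal over general classes [13]. We use Ramsey's theorem to make a learner depend only on comparisons, as in [14, 15]. The margin bound ends with the standard sampling argument of [16]. Placing many facets near the typical Gaussian maximum, as in Appendix C, is an idea of Nazarov [17], used for learning lower bounds in [18]. What is new here is the construction of convex classes whose transformed copies meet in many independent places, and the resulting classification of groups.

## 3 Preliminaries

**Problem Statement.** Let $G$ be a closed subgroup of $\mathrm O(n)$ with identity $e$.

**Definition 3.1 (Convex Task).** A *task* consists of compact convex sets $A,B\subset\mathbb R^n$, one of which may be empty, and a probability distribution $p$ on $A\cup B$, such that
$$A\cap gB=\emptyset\qquad\text{for all }g\in G.$$
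The label $f$ is $1$ on $A$ and $0$ on $B$. The task is *purely extrinsic* if also $A\cap gA=B\cap gB=\emptyset$ for all $g\ne e$.

In the terminology of [5], the Incorrect Set of a task is empty. The invariant model $\mathbf 1_{GA}$ has zero error.

A *model* is a Borel function $h:\mathbb R^n\to[0,1]$, interpreted as the probability of predicting $1$. Its error is $\operatorname{err}(h)=\mathbb E_{x\sim p}|h(x)-f(x)|$. A *learner* measurably maps $m\ge1$ independent labeled examples to a model. It is *invariant* if its output always satisfies $h(gx)=h(x)$. Randomized learners are included, because averaging the output preserves both invariance and expected error.

**Definition 3.2 (Minimax Error).** Let
$$R_m(G)=\inf_{\text{invariant learners}}\ \sup_{\text{tasks}}\ \mathbb E\operatorname{err}(h).$$
Define $R_m^{\rm ext}(G)\le R_m(G)$ by taking the supremum over purely extrinsic tasks.

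**Example 3.3 (Role of Convexity).** Put equal mass on the points $(i,\sigma_i)$, $1\le i\le D$, where the random sign $\sigma_i$ determines the label. A model invariant to flipping the second coordinate must guess at every unseen $i$. As $D\to\infty$ its error tends to $1/2$. This is the mechanism of the Swiss Roll in [5] and of [8, Example 5]. Some geometric assumption is thus needed for the cost to be finite.

### 3.1 Learning without a Group

We need an upper and a lower bound for ordinary learning. The first uses the following theorem [12]: if the target lies in a class of VC dimension $d$, the one-inclusion predictor trained on $m-1$ examples has expected error at most $d/m$.

**Lemma 3.4.** *There is a learner with expected error at most $n/m$ whenever the classes are disjoint compact convex subsets of $\mathbb R^n$.*

*Proof.* Let $(x_1,y_1)$ be the first example and put $s=2y_1-1$. Rescale a strictly separating affine function to have value $s$ at $x_1$. On the data, $f$ then agrees with a member of
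$$\{x\mapsto \mathbf 1(\ell_w(x)>0):w\in\mathbb R^n\},\qquad \ell_w(x)=s+\langle w,x-x_1\rangle .$$
This class has VC dimension at most $n$. Indeed, given $n+1$ points $z_i$, choose $a\neq0$ with $\sum a_i(z_i-x_1)=0$. Then $\sum a_i\ell_w(z_i)$ does not depend on $w$. After possibly negating $a$, this constant is negative, or it is zero and some $a_i>0$. In both cases the labeling $\mathbf 1(a_i>0)$ is impossible.

Apply the one-inclusion predictor to the other $m-1$ examples. It is measurable because it depends only on finitely many semialgebraic conditions on the points. ∎

A *threshold task* on $[D]\times[N]$ consists of thresholds $\tau\in\{0,\dots,N\}^D$ and the uniform distribution on a nonempty subset. The point $(i,s)$, at position $s$ on line $i$, has label $\mathbf 1(s>\tau_i)$.

**Lemma 3.5.** *For all $D,m\ge1$ and $\varepsilon>0$ there is an $N$ such that every learner has expected error at least $D/(m+2D)-\varepsilon$ on some threshold task on $[D]\times[N]$.*

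Appendix A gives the proof.

## 4 Minimax Error without Incorrect Equivariance

**Theorem 4.1.** *Let $D=1$ if $G$ is transitive on the unit sphere, and let $D=n|G|$ otherwise. If $D$ is finite, then for all $m\ge1$,*
$$\frac{D}{m+2D}\ \le\ R_m(G)\ \le\ \min\Big\{\frac12,\frac Dm\Big\}.$$
*If $D$ is infinite, then $R_m(G)=1/2$ for all $m$.*

The constant model gives $R_m(G)\le1/2$. In the transitive case, the sets of norms of points in $A$ and in $B$ are disjoint compact intervals. Lemma 3.4 applied to $\|x\|$ gives the upper bound. Placing a threshold task with $D=1$ on a ray gives the lower bound. The next three subsections prove the remaining cases.

### 4.1 Upper Bound for Finite Groups

For each $g\in G$, replace every training input $x$ of label $0$ by $gx$, leaving the other inputs unchanged. The resulting sample comes from the disjoint convex classes $A$ and $gB$. Let $h_g$ be the model that Lemma 3.4 learns from it, and output the invariant model
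$$H(x)=\max_{k\in G}\ \min_{g\in G}\ h_g(kx). \tag{1}$$
For $x\in A$, taking $k=e$ gives $1-H(x)\le\sum_g(1-h_g(x))$. For $x\in B$, taking $g=k$ gives $H(x)\le\sum_k h_k(kx)$. Thus $\operatorname{err}(H)$ is at most the sum of the errors of the $h_g$ on their own tasks, and $R_m(G)\le n|G|/m$.

### 4.2 Lower Bound for Finite Groups

The learner (1) solves $|G|$ linear problems. They all involve the same two sets, so one might expect them to share information. We show that they can be independent, by making $A$ nearly touch each $gB$ at a different place.

**Definition 4.2 (Contact System).** Let $G$ be finite and $\emptyset\ne J\subseteq G$. Given points $(c_g)_{g\in J}$, put $P=\operatorname{conv}\{c_g\}$ and $Q=\operatorname{conv}\{g^{-1}c_g\}$. The points form a *contact system* if:

1. $P\cap gQ=\emptyset$ for $g\notin J$.
2. For each $g\in J$ there is a nonconstant affine function $\ell_g$ with $\ell_g(c_g)=0$ and
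$$\ell_g(c_k)>0>\ell_g(gk^{-1}c_k)\qquad\text{for all }k\in J\setminus\{g\}.$$

The system is *pure* if also $P\cap gP=Q\cap gQ=\emptyset$ for $g\ne e$.

**Proposition 4.3.** *A contact system implies $R_m(G)\ge n|J|/(m+2n|J|)$. A pure system implies the same bound for $R^{\rm ext}_m(G)$.*

*Proof.* Choose $r>0$ so that all the strict inequalities and disjointness conditions remain true when each $c_k$ is replaced by the closed ball of radius $2r$ around it. Scale $\ell_g$ to have unit gradient $\nu_g$. In the hyperplane $\ell_g=0$, choose affinely independent points $b_{g,1},\dots,b_{g,n}$ within distance $r$ of $c_g$.

Take $N$ from Lemma 3.5 for $n|J|$ lines, indexed by pairs $(g,j)$. For $0<\delta<r/N$, define
$$\phi_{g,j}(s)=b_{g,j}+\delta s\nu_g,\qquad s\in[N].$$
Given thresholds $\tau$, set
$$A=\operatorname{conv}\{\phi_{g,j}(s):s>\tau_{g,j}\},\qquad
B=\operatorname{conv}\{g^{-1}\phi_{g,j}(s):s\le\tau_{g,j}\}.$$
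The choice of $r$ gives $A\cap gB=\emptyset$ for $g\notin J$. For a pure system it also gives $A\cap gA=B\cap gB=\emptyset$ for $g\neq e$.

For $g\in J$, let $\lambda_g$ be the affine function that is constant along $\nu_g$ and satisfies $\lambda_g(b_{g,j})=\tau_{g,j}+\frac12$. Then
$$(\ell_g-\delta\lambda_g)(\phi_{g,j}(s))=\delta\big(s-\tau_{g,j}-\tfrac12\big).$$
For small $\delta$, this function is also positive on the balls around $c_k$ and negative on those around $gk^{-1}c_k$, for all $k\in J\setminus\{g\}$. One $\delta$ works for all of the finitely many $\tau$. Hence $\ell_g-\delta\lambda_g$ is positive on $A$ and negative on $gB$, so $A\cap gB=\emptyset$.

An invariant learner now yields a threshold learner. Translate an example at position $s$ of line $(g,j)$ into $\phi_{g,j}(s)$ if its label is $1$, and into $g^{-1}\phi_{g,j}(s)$ otherwise. From the resulting model $h$, predict
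$$h(\phi_{g,j}(s))=h(g^{-1}\phi_{g,j}(s)).$$
The two learners have the same error. Apply Lemma 3.5 and let $\varepsilon\to0$. ∎

*Proof of the lower bound in Theorem 4.1 for finite $G$.* Suppose $n\ge2$. Choose a unit vector $t$ with trivial stabilizer, and distinct unit vectors $t_g$, $g\in G$, within distance $\eta$ of $t$. Put
$$c_g=t-\eta t_g,\qquad \ell_g(x)=\langle t_g,x-c_g\rangle .$$
For $k\ne g$ we have $\ell_g(c_k)=\eta(1-\langle t_g,t_k\rangle)>0$. As $\eta\to0$,
$$\ell_g(gk^{-1}c_k)\longrightarrow\langle t,gk^{-1}t\rangle-1<0.$$
For small $\eta$ this is a contact system with $J=G$. For $n=1$, the only nontransitive group is trivial, and any one point is a contact system. ∎

**Example 4.4 (Quarter Turns).** For $C_4$ acting on the plane, $P$ is a tiny quadrilateral near $t$, and $Q$ is almost the square with vertices $C_4t$. Each rotation brings a different corner of $Q$ against $P$. Each of the four contacts carries two thresholds, so $R_m(C_4)\sim8/m$.

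**Corollary 4.5.** *For finite $G$, the minimax error of unconstrained learners lies between $n/(m+2n)$ and $n/m$, both on all tasks and on purely extrinsic tasks. For $n\ge2$, the ratio of $R_m(G)$ to this error tends to $|G|$.*

*Proof.* The upper bound is Lemma 3.4. A point with trivial stabilizer is a pure contact system with $J=\{e\}$. For this $J$, the proof of Proposition 4.3 does not use invariance. ∎

The construction also bounds model capacity. Taking $N=1$ shows that, for finite $G$ and $n\ge2$, a family of invariant classifiers that can fit every task has VC dimension at least $n|G|$. Without invariance, $n+1$ suffices.

### 4.3 Lower Bound for Infinite Groups

Let $G$ be infinite and not transitive on the sphere. Then $n\ge2$. We must keep $A$ disjoint from infinitely many copies of $B$, and we do so with one invariant function.

Average a smooth bump function that is positive on one orbit in the sphere and zero on another. This gives a smooth invariant $\psi_0$ that is not constant on the sphere, so its tangential gradient is nonzero on a nonempty open subset of the sphere. The identity component of $G$ is nontrivial and fixes only a proper subspace. Choose a unit vector $t$ in that open subset and outside this subspace. Its orbit is infinite.

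A suitable linear combination $\psi$ of $\psi_0-\psi_0(t)$ and $\|x\|^2-1$ satisfies $\psi(t)=0$ and has a unit gradient $v\perp t$ at $t$. Define the invariant function
$$F(x)=\|x\|^2-1-2\psi(x)^2 .$$
At $t$ it has value $0$, gradient $2t$, and Hessian $M=2I-4vv^\top$. In particular $v^\top Mv=-2$. By the implicit function theorem there is a smooth curve $b(s)$ in $\{F=0\}$ with $b(0)=t$ and $b'(0)=v$.

Fix $K\ge2$ and elements $g_1,\dots,g_K$ with distinct $g_it$. Put $b_i=b(i\delta)$ and $a_i=g_ib_i$.

**Lemma 4.6.** *For small $\delta>0$, the values $\psi(b_i)$ are distinct, and every probability vector $\mu$ that is not a point mass satisfies*
$$F\Big(\sum_i\mu_ia_i\Big)<0<F\Big(\sum_i\mu_ib_i\Big).$$

*Proof.* The first claim follows from $(\psi\circ b)'(0)=1$. All $o(\cdot)$ terms below are for $\delta\to0$, uniformly in $\mu$.

Let $x=\sum\mu_ib_i$, and put
$$V=\sum_i\mu_i\|b_i-x\|^2=\sum_{i<j}\mu_i\mu_j\|b_i-b_j\|^2>0.$$
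The directions of the chords $b_i-b_j$ tend to $\pm v$. Taylor expansion at $x$ therefore gives
$$0=\sum_i\mu_iF(b_i)=F(x)+\tfrac12\sum_{i<j}\mu_i\mu_j(b_i-b_j)^\top M(b_i-b_j)+o(V)=F(x)-V+o(V).$$
Thus $F(x)>0$.

Now let $x=\sum\mu_ja_j$. Choose $i$ with $\mu_i\ge1/K$ and put $\lambda=1-\mu_i>0$. The $a_j$ have norms $1+o(1)$, and their mutual distances are at least some fixed $\Delta>0$. Hence
$$\|x\|^2=\sum_j\mu_j\|a_j\|^2-\sum_{j<k}\mu_j\mu_k\|a_j-a_k\|^2\le\|a_i\|^2-\lambda\Delta^2/K+o(\lambda).$$
Since $\psi(a_i)=o(1)$ and $\|x-a_i\|=O(\lambda)$,
$$\psi(x)^2\ge\psi(a_i)^2+2\psi(a_i)\big(\psi(x)-\psi(a_i)\big)=\psi(a_i)^2+o(\lambda).$$
As $F(a_i)=0$, we obtain $F(x)\le-\lambda\Delta^2/K+o(\lambda)<0$. ∎

*Proof of Theorem 4.1 for infinite $D$.* For $S\subseteq[K]$, let $A=\operatorname{conv}\{a_i:i\in S\}$ and $B=\operatorname{conv}\{b_i:i\notin S\}$. If a point of $A$ and a point of $B$ shared an orbit, $F$ would vanish at both. They would then be $a_i$ and $b_j$ with $i\ne j$, which $\psi$ distinguishes. So the uniform distribution on the $K$ chosen points defines a task.

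Draw $S$ uniformly. The test index $i$ is absent from the sample with probability $(1-1/K)^m$. In that case its label is a fair coin independent of the sample, while $h(a_i)=h(b_i)$. Hence $R_m(G)\ge\frac12(1-1/K)^m$. Let $K\to\infty$. ∎

### 4.4 Densities and Approximate Invariance

Theorem 4.1 remains true if $p$ must have a density with support exactly $A\cup B$. Each lower bound is approached by finite families of tasks that do not depend on the learner. Thicken their classes by a small radius, which preserves Definition 3.1 by compactness, and add noise $\xi$ uniform in the ball of that radius. An invariant learner for the noisy tasks gives one for the original tasks with the same error: add noise to the sample and output $x\mapsto\mathbb E h(x+\xi)$. Finally, mixing in the uniform distribution on the thickened classes with weight $\eta$ changes the expected error by at most $(m+1)\eta$.

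Exact invariance is also unnecessary. For any model $h$, its Haar average $\bar h$ satisfies
$$\operatorname{err}(\bar h)\le\operatorname{err}(h)+\mathbb E_{x\sim p,\,g}|h(gx)-h(x)|.$$
All our lower bounds for invariant learners therefore hold for arbitrary learners, with this sum in place of the error.

## 5 Purely Extrinsic Equivariance

The tasks of Section 4.2 may mix correct and extrinsic equivariance, since $B$ can overlap its own copies. When such overlap is forbidden, the cost depends on how the group acts.

Say that $G$ *has two channels* if $\mathbb R^n=U\oplus W$ for orthogonal invariant subspaces containing unit vectors $u\in U$ and $w\in W$ with trivial stabilizers. For finite $G$, this says that $G$ acts faithfully on two nonzero complementary invariant subspaces. A *reflection* is an orthogonal map whose fixed space is a hyperplane.

**Theorem 5.1.**

1. *If $G$ is finite and generated by reflections, then $n/(m+2n)\le R_m^{\rm ext}(G)\le n/m$.*
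2. *For every other finite $G$, $R_m^{\rm ext}(G)\ge 2n/(m+4n)$.*
3. *Suppose $G$ has two channels. If $G$ is finite, then $n|G|/(m+2n|G|)\le R_m^{\rm ext}(G)\le n|G|/m$. If $G$ is infinite, then $R_m^{\rm ext}(G)=1/2$.*

*Proof.* (1) The mirrors of $G$ cut $\mathbb R^n$ into open chambers. The group permutes these transitively, and the closure of one chamber meets each orbit exactly once [19, §1.12]. Let $\pi(x)$ be the point of $Gx$ in that closure.

In a purely extrinsic task, $A$ and $B$ avoid the mirrors, so each lies in one chamber. On each class, $\pi$ is therefore a single element of $G$. Thus $\pi(A)$ and $\pi(B)$ are disjoint compact convex sets, and Lemma 3.4 applied to $\pi(x)$ gives an invariant learner. The lower bound follows from Corollary 4.5.

(2) Choose $t$ with trivial stabilizer. The polytope $\operatorname{conv}(Gt)$ has vertex set $Gt$ and a connected edge graph. Hence the elements $r$ for which $[t,rt]$ is an edge generate $G$. Choose such an $r$ that is not a reflection. Its fixed space has dimension at most $n-2$.

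Let $\Gamma(x)$ be the set of $g$ maximizing $\langle x,gt\rangle$, so that $\Gamma(kx)=k\Gamma(x)$. The vectors with $\Gamma(x)=\{e,r\}$ form a nonempty relatively open subset of $(t-rt)^\perp$. Choose one of them, $c$, with $c':=r^{-1}c\ne c$. The stabilizer of $c$ is contained in $\{e,r\}$, so it is trivial.

Take $J=\{e,r\}$, $c_e=t$ and $c_r=c$. Then $P=[t,c]$ and $Q=[t,c']$, and $\Gamma=\{e\}$ on $(P\cup Q)\setminus\{c,c'\}$. If $x=gx'$ with $x,x'\in P\cup Q$ and $g\ne e$, it follows that $x,x'\in\{c,c'\}$. Since the stabilizers are trivial, this proves purity and condition 1 of Definition 4.2. Condition 2 holds with
$$\ell_e(x)=\langle x,c-c'\rangle,\qquad \ell_r(x)=\langle x,t-rt\rangle.$$
Indeed, $\ell_e(t)=\ell_r(c)=0$, while $\ell_e(c)>0>\ell_e(c')$ and $\ell_r(t)>0>\ell_r(rt)$. Apply Proposition 4.3.

(3) Put $c_g=(u,gw)$ and $\ell_g(x,y)=\langle u,x\rangle-\langle gw,y\rangle$. Then $\ell_g(c_g)=0$, and for $k\ne g$,
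$$\ell_g(c_k)=1-\langle gw,kw\rangle>0,\qquad \ell_g(gk^{-1}c_k)=\langle u,gk^{-1}u\rangle-1<0. \tag{2}$$
For finite $G$ this is a contact system with $J=G$. It is pure because $P\subseteq\{u\}\times W$ and $Q\subseteq U\times\{w\}$. Section 4.1 gives the upper bound.

For infinite $G$, take a finite $J\subset G$ and a subset $S\subseteq J$. Let
$$A=\{u\}\times\operatorname{conv}\{gw:g\in S\},\qquad B=\operatorname{conv}\{g^{-1}u:g\in J\setminus S\}\times\{w\}.$$
Suppose $(u,y)=k(x,w)$ with $(u,y)\in A$ and $(x,w)\in B$. Then $\|x\|=\|y\|=1$. Strict convexity of the ball and triviality of the stabilizers force both $k\in S$ and $k\in J\setminus S$, a contradiction. So these classes define purely extrinsic tasks. The final argument of Section 4.3 applies with $K=|J|$. ∎

**Example 5.2 (Images and Point Clouds).** The table lists the limiting ratio of invariant to unconstrained minimax error on purely extrinsic tasks.

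| Input | Group | Reason | Ratio |
|---|---|---|---|
| $N$ scalars | $S_N$ | transpositions are reflections | $1$ |
| $N$ points in $\mathbb R^d$, $d\ge2$ | $S_N$ | $U$ holds the first coordinates | $N!$ |
| $28\times28$ images | $D_4$ | $U$ holds one free orbit of pixels | $8$ |
| $N\ge4$ points in $\mathbb R^3$ | $\mathrm{SO}(3)$ | $U$ holds the first two points | $\infty$ |

## 6 Separated and Gaussian Classes

The sharp constants above use classes that almost collide under the group. We now show that a cost of order $|G|$ also arises under stronger assumptions on the data. Throughout this section, $G$ is finite and nontrivial.

### 6.1 Classes with a Margin

A task has *margin* $\gamma$ if $A\cup B$ lies in the unit ball and the $2|G|$ sets $gA,gB$ are pairwise at distance at least $\gamma$.

**Theorem 6.1.** *Suppose $G$ has two channels with $\langle u,gu\rangle,\langle w,gw\rangle\le1-\kappa$ for all $g\ne e$, where $0<\kappa\le1$. For $0<\gamma\le\kappa^2/64$, put*
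$$D=|G|\min\Big\{n-1,\ \Big\lfloor\Big(\frac{\kappa^2}{64\gamma}\Big)^2\Big\rfloor\Big\}.$$
*The minimax error of invariant learners on tasks of margin $\gamma$ lies between*
$$\frac{D-1}{6(m+D)}\qquad\text{and}\qquad\frac{|G|\min\{n,16/\gamma^2\}}m.$$
*An unconstrained learner achieves $\min\{n,16/\gamma^2\}/m$.*

Appendix B gives the proof. For constant $\kappa$ and $m\ge D$, the two invariant bounds match up to a constant.

**Example 6.2 (Exponential Cost at Constant Margin).** By the Gilbert–Varshamov bound, there is a binary linear code of length $N$, minimum distance at least $N/4$, and size at least $2^{N/6}$. Let it act by sign changes on $U=W=\mathbb R^N$, and take $u=w=(1,\dots,1)/\sqrt N$. We may take $\kappa=1/2$. At margin $1/256$, reaching error $1/20$ takes a constant number of examples without invariance and $\Omega(2^{n/12})$ examples with it.

### 6.2 Truncated Gaussian Classes

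A *Gaussian task* is a purely extrinsic task with equally likely labels, in which each class is a standard Gaussian conditioned on its convex set.

**Theorem 6.3.** *There are absolute constants $c_0,\varepsilon_0>0$ with the following property. Let $\mathbb R^n=U\oplus W\oplus Z$ be an orthogonal invariant decomposition with $\dim Z=d\ge1$. Suppose unit vectors $u\in U$ and $w\in W$ satisfy*
$$\langle u,gu\rangle,\ \langle w,gw\rangle\le c_0/\ln|G|\qquad(g\ne e).$$
*An invariant learner with expected error at most $\varepsilon_0$ on all Gaussian tasks needs $m\ge d|G|/17$.*

Appendix C gives the proof. An unconstrained learner needs at most $\lceil n/\varepsilon_0\rceil$ examples.

**Example 6.4.** For three or more copies of the regular representation, take $u,w$ to be basis vectors in the first two copies. Then $d\ge n/3$, and the sample complexity at error $\varepsilon_0$ is $\Theta(n|G|)$.

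The cost can also be superpolynomial. Let $C_2^b$ act on $U=W=Z=\mathbb R^N$ through $N$ independent uniformly random characters, with $u=w=(1,\dots,1)/\sqrt N$. For $g\ne e$, the inner product $\langle u,gu\rangle$ is an average of $N$ independent signs. Hoeffding's inequality and a union bound give the hypothesis for some $N=O(b^3)$. The theorem then requires $2^{\Omega(n^{1/3})}$ examples.

## 7 Discussion

The approximation bounds of [5] can be zero while every invariant learner has worst-case error $1/2$. For convex classes, Theorem 4.1 determines the missing error for every compact orthogonal group. The cost comes from learning where the data lie. If $A\cup B$ were known in a purely extrinsic task, a model could move each input into that set and apply a linear classifier. An unconstrained learner never needs this step.

Our results are worst-case statements about noiseless binary classification, so they are compatible with the practical benefits observed in [4]. We have not determined the purely extrinsic cost for groups that have neither a finite reflection structure nor two channels. For finite groups of this kind, it lies between $2$ and $|G|$. Its exact value, and the corresponding rates for equivariant regression, remain open.

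## References

[1] T. Cohen and M. Welling. Group equivariant convolutional networks. ICML, 2016.

[2] A. Bietti, L. Venturi, and J. Bruna. On the sample complexity of learning under invariance and geometric stability. arXiv:2106.07148.

[3] B. Tahmasebi and S. Jegelka. The exact sample complexity gain from invariances for kernel regression. NeurIPS, 2023.

[4] D. Wang, J. Y. Park, N. Sortur, L. Wong, R. Walters, and R. Platt. The surprising effectiveness of equivariant models in domains with latent symmetry. ICLR, 2023.

[5] D. Wang, X. Zhu, J. Y. Park, M. Jia, G. Su, R. Platt, and R. Walters. A general theory of correct, incorrect, and extrinsic equivariance. NeurIPS, 2023.

[6] E. Berman, J. Ginesin, M. Pacini, and R. Walters. On uncertainty calibration for equivariant functions. arXiv:2510.21691.

[7] H. Lawrence, E. Hofgard, V. Portilheiro, Y. Chen, T. Smidt, and R. Walters. To augment or not to augment? Diagnosing distributional symmetry breaking. arXiv:2510.01349.

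[8] H. Shao, O. Montasser, and A. Blum. A theory of PAC learnability under transformation invariances. NeurIPS, 2022.

[9] O. Montasser, H. Shao, and E. Abbe. Transformation-invariant learning and theoretical guarantees for OOD generalization. arXiv:2410.23461.

[10] B. Elesedy and S. Zaidi. Provably strict generalisation benefit for equivariant models. ICML, 2021.

[11] D. Bhattacharyya. The cost of symmetry: Universality and hardness for permutation-invariant neural networks. arXiv:2612.30403.

[12] D. Haussler, N. Littlestone, and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. Information and Computation, 1994.

[13] Y. Li, P. Long, and A. Srinivasan. The one-inclusion graph algorithm is near-optimal for the prediction model of learning. IEEE Transactions on Information Theory, 2001.

[14] S. Moran, M. Snir, and U. Manber. Applications of Ramsey's theorem to decision tree complexity. Journal of the ACM, 1985.

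[15] N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.

[16] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. Information and Computation, 1989.

[17] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. Geometric Aspects of Functional Analysis, 2003.

[18] A. Klivans, R. O'Donnell, and R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS, 2008.

[19] J. Humphreys. *Reflection Groups and Coxeter Groups*. Cambridge University Press, 1990.

[20] A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

## A Proof of Lemma 3.5

Fix $\eta>0$ and an integer $L$ with $\eta+(m+D+1)^2/L\le\varepsilon$. A learner's prediction $\Lambda\in[0,1]$ is a function of $m$ labeled points and one test point. When their $m+1$ positions are distinct, this input is determined by the set of positions and a *pattern*, which records the line indices, the training labels, and the relative order of the positions.

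Color each $(m+1)$-subset of $[N]$ by the list of values $\lfloor\Lambda/\eta\rfloor$ over all patterns. The number of colors depends only on $D,m,\eta$. By the finite Ramsey theorem, there is an $N$, independent of the learner, for which some $S\subseteq[N]$ of size $DL$ has all its $(m+1)$-subsets of one color. On distinct positions in $S$, the prediction is within $\eta$ of a function $\Lambda_0\in[0,1]$ of the pattern alone.

Consider a continuous experiment in which line $i$ is the interval $(i-1,i)$. Independently draw a uniform threshold on each line and $m+1$ uniform points in $(0,D)$. Condition on the lines of the points, and let $K$ be the number of training points on the test line. These $K$ points, the test point and that line's threshold are in uniformly random order. The test point and the threshold are adjacent with probability $2/(K+2)$.

On this event, exchanging the two preserves the distribution and the pattern, and flips the test label. By Jensen's inequality, the expected error of $\Lambda_0$ is at least
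$$\mathbb E\frac1{K+2}\ge\frac1{m/D+2}=\frac D{m+2D}.$$

Now send each real position $\omega$ to the $\lceil L\omega\rceil$-th smallest element of $S$, keeping its line. This produces a random threshold task, with a sample and a test point drawn from it. The probability that any two of the $m+D+1$ numbers merge is at most $(m+D+1)^2/L$. Otherwise the pattern and test label are unchanged. The learner's error, averaged over these tasks, is therefore at least $D/(m+2D)-\varepsilon$. ∎

## B Proof of Theorem 6.1

**Upper bounds.** The perceptron makes at most $(RR'/\rho)^2$ mistakes on inputs of norm at most $R$ if some vector of norm at most $R'$ has signed inner product at least $\rho$ with every input [20]. Two convex subsets of the unit ball at distance $\gamma$ satisfy this with $R=R'=\sqrt2$ and $\rho=\gamma/2$, after appending a coordinate equal to $1$. The average of the $m$ successive perceptron classifiers thus has expected error at most $16/(\gamma^2m)$. Use this learner or Lemma 3.4, whichever has the better bound. Substituting it into (1) multiplies the bound by $|G|$.

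**Lower bound.** Write $D=d|G|$, so that $1\le d\le n-1$ and $\kappa^2/(64\sqrt d)\ge\gamma$. Put $c_g=\frac12(u,gw)$ and $\nu_g=(u,-gw)$. Choose orthonormal vectors $v_{g,1},\dots,v_{g,d}\perp\nu_g$, and let
$$a_{g,j}=c_g+\tfrac\kappa8v_{g,j}.$$
These points lie in the unit ball. For signs $\sigma_{g,j}$, set
$$A=\operatorname{conv}\{a_{g,j}:\sigma_{g,j}=1\},\qquad B=\operatorname{conv}\{g^{-1}a_{g,j}:\sigma_{g,j}=-1\}.$$
Define the unit vector $\theta_g=d^{-1/2}\sum_j\sigma_{g,j}v_{g,j}$ and the $2$-Lipschitz affine function
$$L_g(x)=\langle\nu_g,x\rangle+\tfrac\kappa8\langle\theta_g,x-c_g\rangle.$$
Then $L_g(a_{g,j})=\sigma_{g,j}\kappa^2/(64\sqrt d)$. For $k\ne g$, the computation in (2) shows that both $L_g(a_{k,j})$ and $-L_g(gk^{-1}a_{k,j})$ are at least
$$\frac\kappa2-\frac{\sqrt2\,\kappa}8-\frac{2\kappa}8\ge\frac\kappa{16}\ge\gamma.$$
Thus $L_g\ge\gamma$ on $A$ and $L_g\le-\gamma$ on $gB$, which gives $\operatorname{dist}(A,gB)\ge\gamma$.

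The $U$-components of points of $A$ lie within $\kappa/8$ of $u/2$. For $g\neq e$ we get $\operatorname{dist}(A,gA)\ge\sqrt{\kappa/2}-\kappa/4\ge\gamma$. The $W$-components give the same bound for $B$. Every choice of signs therefore has margin $\gamma$.

Give $D-1$ of the indices $(g,j)$ mass $1/(m+D)$ each, and give the last index the remaining mass. Place each mass on the corresponding chosen point, and draw the signs uniformly. Since $h(a_{g,j})=h(g^{-1}a_{g,j})$, an invariant learner has average error $1/2$ at an unseen index. Its expected error is at least
$$\frac12\cdot\frac{D-1}{m+D}\Big(1-\frac1{m+D}\Big)^m\ge\frac{D-1}{6(m+D)}.\qquad∎$$

## C Proof of Theorem 6.3

Let $\mu$ be standard Gaussian measure on $\mathbb R^n$. Let $\varphi$ and $\bar\Phi$ be the one-dimensional Gaussian density and upper tail. Set
$$p_0=\bar\Phi(6)/2,\qquad \alpha=p_0/1000,\qquad c_0=\frac1{2+2\log_2(1/\alpha)},\qquad \varepsilon_0=\frac{\alpha p_0}{512}.$$
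Put $q=\alpha/|G|$ and define $\tau\ge2$ by $\bar\Phi(\tau)=q$. Since $\tau^2\le2\ln(1/q)$, the inner products in the hypothesis are at most $\tau^{-2}$.

For the interval $I=(\tau,\tau+1/\tau)$ we have
$$\int_I\varphi>q/2,\qquad \bar\Phi(\tau-3/\tau)\le122q. \tag{3}$$
The first bound follows from $\varphi(s+1/\tau)\le\exp(-1)\varphi(s)$ for $s\ge\tau$. For the second, use $\varphi\le\exp(3)\varphi(\tau)$ on $[\tau-3/\tau,\tau]$ and the Mills ratio bound $\varphi(\tau)\le2\tau q$.

**The tasks.** Identify $Z$ isometrically with $\mathbb R^d$. A greedy packing and Hoeffding's inequality give a set $\Theta\subseteq(\{\pm d^{-1/2}\}^d)^G$ of size at least $\exp(d|G|/8)$ whose members differ pairwise in at least $d|G|/4$ coordinates. For distinct $\theta,\theta'\in\Theta$, at least $|G|/8$ blocks differ in at least $d/8$ coordinates. Each such block $r$ has $\langle\theta_r,\theta'_r\rangle\le3/4$.

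For $\xi=(x,y,z)\in U\oplus W\oplus Z$, write
$$X_g=\langle gu,x\rangle,\qquad Y_g=\langle gw,y\rangle,\qquad L^\theta_g(\xi)=X_e-Y_g-\langle\theta_g,z\rangle/\tau .$$
Define the open convex sets
$$\begin{aligned}
A_\theta&=\{\xi: X_e>\tau,\ \ X_g<\tau\ (g\ne e),\ \ L^\theta_g(\xi)>0\ (g\in G)\},\\
B_\theta&=\{\xi: Y_e>\tau,\ \ Y_g<\tau\ (g\ne e),\ \ L^\theta_g(g\xi)<0\ (g\in G)\}.
\end{aligned}$$
The function $L_g^\theta$ separates $A_\theta$ from $gB_\theta$. The copies $gA_\theta$ are pairwise disjoint, because on $gA_\theta$ the only $X$-variable exceeding $\tau$ is $X_g$. The same holds for the copies of $B_\theta$.

**Their measures.** Fix $r\in G$ and condition on values $X_e,Y_r\in I$. Call
$$X_g+\langle a,z\rangle/\tau\quad(g\ne e),\qquad Y_g+\langle a,z\rangle/\tau\quad(g\ne r)$$
*side variables* when $\|a\|\le1$. Each is conditionally Gaussian, with mean at most $2/\tau$ and variance at most $1+\tau^{-2}$. Since
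$$\frac{\tau-2/\tau}{\sqrt{1+\tau^{-2}}}\ge\tau-\frac3\tau,$$
a side variable reaches $\tau$ with probability at most $122q$, by (3). If we condition only on $X_e\in I$, this bound holds for the same $X$-variables and for the $Y$-variables of every index.

Given $X_e\in I$, membership in $A_\theta$ follows if $X_g<\tau$ for $g\ne e$ and $Y_g+\langle\theta_g,z\rangle/\tau<\tau$ for all $g$. These conditions fail with probability at most $244\alpha<1/2$. The symmetric argument applies to $B_\theta$. Hence
$$q/4<\mu(A_\theta)\le q,\qquad q/4<\mu(B_\theta)\le q. \tag{4}$$

**Conflicts between tasks.** Suppose $\langle\theta_r,\theta'_r\rangle\le3/4$. The set $rB_{\theta'}$ is given by $Y_r>\tau$, by $Y_g<\tau$ for $g\ne r$, and by
$$X_{rg^{-1}}-Y_r-\langle rg^{-1}\theta'_g,z\rangle/\tau<0\qquad(g\in G).$$
Condition on $X_e,Y_r\in I$, so that $\tau|X_e-Y_r|<1$. The $L$-constraints of index $g=r$ in $A_\theta$ and $rB_{\theta'}$ both hold if
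$$\langle\theta_r,z\rangle<-1,\qquad\langle\theta'_r,z\rangle>1.$$
This event has probability at least $p_0$. Indeed, $S=\langle\theta_r+\theta_r',z\rangle/2$ and $T=\langle\theta_r'-\theta_r,z\rangle/2$ are independent centered Gaussians with $\operatorname{Var}S\le1$ and $\operatorname{Var}T\ge1/8$, and it suffices that $|S|<1$ and $T>2$.

All remaining constraints hold when a list of at most $4|G|$ side variables stays below $\tau$. This fails with probability at most $488\alpha<p_0/2$. By (3),
$$\mu(A_\theta\cap rB_{\theta'})>p_0q^2/8. \tag{5}$$
Shrink all the sets to compact convex subsets, preserving the finitely many inequalities (4) and (5). They now define Gaussian tasks.

Let $h$ be invariant and $\theta\ne\theta'$. The sets $E_r=A_\theta\cap rB_{\theta'}$ are disjoint subsets of $A_\theta$, and the sets $r^{-1}E_r$ are disjoint subsets of $B_{\theta'}$. Invariance of $h$ and $\mu$ gives
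$$\begin{aligned}
\operatorname{err}_\theta(h)+\operatorname{err}_{\theta'}(h)
&\ge\frac1{2q}\sum_r\Big(\int_{E_r}(1-h)\,d\mu+\int_{r^{-1}E_r}h\,d\mu\Big)\\
&=\frac1{2q}\sum_r\mu(E_r)>\frac{\alpha p_0}{128}=4\varepsilon_0 .
\end{aligned} \tag{6}$$

**Counting.** Suppose an invariant learner has expected error at most $\varepsilon_0$ on every task. Let $\mathcal E_\theta$ be the set of samples on which its output has $\operatorname{err}_\theta\le2\varepsilon_0$. These sets are disjoint by (6). By Markov's inequality, $\mathcal E_\theta$ has probability at least $1/2$ under task $\theta$.

Let $\nu$ be the law that draws a fair label, then draws the input from $\mu(\cdot\mid X_e>\tau)$ for label $1$ and from $\mu(\cdot\mid Y_e>\tau)$ for label $0$. By (4), the law of one labeled example from any of our tasks is at most $4\nu$. Therefore
$$\frac{|\Theta|}2\le4^m\sum_\theta\nu^{\otimes m}(\mathcal E_\theta)\le4^m.$$
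It follows that $\exp(d|G|/8)\le8^m$, and so $m\ge d|G|/17$. ∎
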